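\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{corollary}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\title{Multiplication of bounded twin-width matrices\\ by repeated halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozma, Lee, and Opler proved that a binary $n\times n$ matrix of twin-width $d$, with its rows and columns in any order, can be multiplied with arbitrary vectors in $\widetilde{\fO}_d(n)$ time after $\widetilde{\fO}_d(n^2)$ preprocessing. Earlier proofs of this theorem first search the matrix for structure, such as a good ordering or pairs of nearly equal rows.

We give a short, self-contained proof that needs no such search. The algorithm halves the columns recursively, in the order given, and evaluates each distinct row of each block once. It is deterministic, does not need to know $d$, and has counting sort as its only subroutine. For twin-width at most $d$, where $d\ge1$, preprocessing takes $\fO(n^2)$ time and a product takes $\fO(d2^d\,n\log n)$ time. The analysis uses one known fact, which we prove in full: any $k$ columns contain at most $d2^dk$ distinct rows.
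\end{abstract}

\section{Introduction}\label{sec:intro}

Many computations apply one $n\times n$ matrix $M$ to a long sequence of vectors, so it pays to prepare $M$ in advance. For general matrices little gain is expected. According to the OMv conjecture~\cite{HKNS}, no polynomial-time preprocessing brings the cost of a Boolean product down to $\fO(n^{2-\varepsilon})$. Structured matrices behave better. Anand, van den Brand, and McCarty~\cite{ABM} obtained truly subquadratic products for bounded VC-dimension, and Kozma, Lee, and Opler~\cite{KLO} obtained almost linear ones for bounded \emph{twin-width}, a parameter introduced in~\cite{TW1}.

The main theorem of~\cite{KLO} (Theorem~2 there) says that a binary matrix $M$ of twin-width $d$ can be preprocessed in $\widetilde{\fO}_d(n^2)$ time, after which $Mv$ and $v^\intercal M$ cost $\widetilde{\fO}_d(n)$ time for any $v\in\R^n$.\footnote{The tilde hides polylogarithmic factors, and the subscript hides factors depending on $d$. Operations on scalars and on $\fO(\log n)$-bit indices have unit cost. We assume $n\ge2$, write $[n]=\{1,\dots,n\}$, and take logarithms in base $2$.} The input is the matrix alone. This is the apparent difficulty, since no efficient way of finding a certificate of small twin-width is known.

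The existing proofs, which we review at the end of this section, compute a substitute for the certificate. We show that one fixed recursive partition of the columns, chosen without looking at the matrix, already suffices. The resulting proof (i) invokes no external theorem, (ii) uses neither randomization nor data structures other than arrays, and (iii) improves the bounds of~\cite{KLO}: preprocessing takes $\fO(n^2)$ time regardless of $d$, and the cost of a product is singly, instead of doubly, exponential in $d$.

\medskip
\noindent\emph{Twin-width and patterns.}
A \emph{division} of a binary matrix $M$ consists of a partition of its rows and a partition of its columns. A row part $I$ and a column part $J$ determine the \emph{cell} $I\times J$, which is \emph{non-constant} if it contains both a $0$ and a $1$. A \emph{merge sequence} leads from the division into singletons to the division with one cell, each step uniting either two row parts or two column parts. It is \emph{$d$-wide} if, in each of its divisions, every row part and every column part has at most $d$ non-constant cells.

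As in~\cite{KLO}, the matrix has \emph{twin-width} at most $d$ if it has a $d$-wide merge sequence whose parts are all intervals in some ordering of the rows and columns. We will not need the condition on intervals. The definition is invariant under transposition. We take $d\ge1$ throughout, which loses nothing, as $d$ is only an upper bound.

The \emph{pattern} of row $i$ on a set $X$ of columns is the vector $(M_{i,j})_{j\in X}$. We write $p(X)$ for the number of distinct patterns on $X$.

\medskip
\noindent\emph{Our results.}
Define the \emph{blocks} of columns recursively. The interval $[n]$ is a block. If $X$ is a block with $|X|\ge2$, then so are its two \emph{halves}: the set $L$ of its first $\lceil |X|/2\rceil$ columns, and $R=X\setminus L$. The $2n-1$ blocks form a binary tree with $\lceil\log n\rceil+1$ levels, and the blocks of each level are disjoint. Let
\[
S(M)=\sum_{X\text{ a block}}p(X).
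\]

A pattern on $X$ is a pattern on $L$ followed by a pattern on $R$. Once the patterns on both halves have been multiplied with the corresponding entries of $v$, each pattern on $X$ costs a single addition. This gives the first lemma, which holds for every binary matrix.

\begin{restatable}{lemma}{lemalg}\label{lem:alg}
Any $M\in\{0,1\}^{n\times n}$ can be preprocessed deterministically in $\fO(n^2)$ time, after which $Mv$ can be computed in $\fO(S(M))$ time for every $v\in\R^n$.
\end{restatable}

The second lemma is the matrix form of a theorem of Bonnet, Foucaud, Lehtil\"a, and Parreau~\cite{BFLP}. It applies to \emph{all} sets of columns, which is why the order of the input does not matter.

\begin{restatable}{lemma}{lempat}\label{lem:pat}
If a binary matrix has twin-width at most $d$, where $d\ge1$, then $p(X)\le d2^d\,|X|$ for every non-empty set $X$ of its columns.
\end{restatable}

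Together they give the theorem of Kozma, Lee, and Opler in the following sharper form.

\begin{theorem}\label{thm:main}
Let $M\in\{0,1\}^{n\times n}$ have twin-width at most $d$, where $d\ge1$. Given only $M$, a deterministic algorithm preprocesses it in $\fO(n^2)$ time, and then computes $Mv$ and $v^\intercal M$ in $\fO(d2^d\,n\log n)$ time for every $v\in\R^n$.
\end{theorem}

\begin{proof}
The blocks of one level are disjoint, so by Lemma~\ref{lem:pat} they have at most $d2^dn$ patterns in total. Hence $S(M)\le d2^dn(\lceil\log n\rceil+1)$, and Lemma~\ref{lem:alg} gives the claim for $Mv$. For $v^\intercal M=(M^\intercal v)^\intercal$, do the same with $M^\intercal$.
\end{proof}

In particular, the product of such a matrix with any real $n\times n$ matrix, on either side, takes $\fO(d2^d\,n^2\log n)$ time.

\medskip
\noindent\emph{Structure of the paper.}
We prove Lemma~\ref{lem:alg} in \S\,\ref{sec:alg} and Lemma~\ref{lem:pat} in \S\,\ref{sec:pat}, which completes the proof of Theorem~\ref{thm:main}. In \S\,\ref{sec:more} we apply the same algorithm to two larger classes of matrices, and \S\,\ref{sec:concl} contains closing remarks.

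\medskip
\noindent\emph{Earlier and related work.}
The proof in~\cite{KLO} starts from the existence of balanced merge sequences, a consequence of~\cite{TW2}. Through a decomposition into rectangles, it deduces that some ordering of the rows has total Hamming distance $2^{2^{\fO(d)}}n\log n$ between consecutive rows. An approximately optimal ordering is then found by the method of Bj\"orklund and Lingas~\cite{BL}, which relies on approximate nearest neighbor search. Independently, Bonnet, Geniet, Kim, and Moon~\cite{BGKM} used versatile twin-width~\cite{TW2} to build a signed tree model by a randomized algorithm, and converted the model into an interval biclique partition.

The other proofs we know of start from linear neighborhood complexity, that is, from a bound like Lemma~\ref{lem:pat}. As noted in~\cite{BGKM,KLO}, one can continue with Welzl's theorem on low crossing numbers~\cite{Welzl} and the algorithm of~\cite{ABM}; see also~\cite{DK} for a fast randomized construction of Welzl orders. Cardinal, McCarty, and Yuditsky~\cite{CMY} continue with a randomized construction of a biclique decomposition. Bonnet, Duron, Pilipczuk, Soko{\l}owski, and Toru\'nczyk~\cite{BDPST} use Haussler's packing lemma, a data structure for longest common extensions, and the conversions of~\cite{BGKM}. They reach $\fO_d(n)$ time per product after $\fO_d(n^2)$ preprocessing, so their products are faster than ours by a logarithmic factor. For the theorem of~\cite{KLO}, everything that follows Lemma~\ref{lem:pat} in these arguments can be replaced by Lemma~\ref{lem:alg}.

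The ingredients of our proof are known. The proof of Lemma~\ref{lem:pat} is the argument of~\cite{BFLP}, which becomes shorter for matrices; linear bounds with larger constants appeared before in~\cite{BKRTW,Prz}. Sharing work between rows that agree on a block of columns is the idea of the Four Russians method~\cite{ADKF} and of the mailman algorithm~\cite{LZ}. Abboud, Akmal, Safier, and Wallheimer~\cite[footnote~3]{AASW} apply it, with a single level of blocks, to matrices with few patterns. In our setting their bound is $\fO_d(n^{3/2})$ per product. Our preprocessing is the naming technique of Karp, Miller, and Rosenberg~\cite{KMR}. Its output can be read as a grammar for the rows, and we evaluate it bottom-up, as Ferragina et al.~\cite{FMG} do for grammar-compressed matrices. Our contribution is the observation, which to our knowledge is new, that plain halving turns Lemma~\ref{lem:pat} directly into almost linear-time products.

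\section{Algorithm for matrices with few patterns}\label{sec:alg}

This section makes no use of twin-width.

\lemalg*

\begin{proof}
\emph{Preprocessing.} We visit the blocks bottom-up. At block $X$, row $i$ receives the \emph{key}
\[
\kappa_X(i)=
\begin{cases}
M_{i,j} & \text{if } X=\{j\},\\
(\nu_L(i),\nu_R(i)) & \text{if $X$ has halves $L$ and $R$.}
\end{cases}
\]
We store the sorted list $T_X$ of distinct keys, and let $\nu_X(i)\in[n]$ be the position of $\kappa_X(i)$ in $T_X$. The keys are bits or pairs from $[n]^2$, so at most two passes of counting sort and a scan yield $T_X$ and $\nu_X$ in $\fO(n)$ time. Over all $2n-1$ blocks this is $\fO(n^2)$.

Two rows agree on a block exactly when they agree on both halves. By induction, two rows therefore have the same key at $X$ exactly when they have the same pattern on $X$. Thus $T_X$ has length $p(X)$.

\emph{Multiplication.} Given $v$, we run the procedure in Figure~\ref{fig:alg}. For every block $X$ and row $i$, the array $u_X$ that it computes satisfies
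\[
u_X[\nu_X(i)]=\sum_{j\in X}M_{i,j}v_j .
\]
Indeed, $T_X[\nu_X(i)]=\kappa_X(i)$. So the left side equals $M_{i,j}v_j$ if $X=\{j\}$, and otherwise it equals $u_L[\nu_L(i)]+u_R[\nu_R(i)]$, to which induction applies. The case $X=[n]$ shows that the output is $Mv$. Block $X$ takes $\fO(p(X))$ time and the output takes $\fO(n)$ time. As $S(M)\ge n$, the total is $\fO(S(M))$.
\end{proof}

\begin{figure}[ht]
\small
\textbf{Input:} the lists $T_X$, the array $\nu_{[n]}$, and a vector $v\in\R^n$\\
\textbf{Output:} the vector $Mv$
\begin{algorithmic}
\ForAll{blocks $X$, bottom-up, and $t=1,\dots,p(X)$}
  \If{$X=\{j\}$}
    \State $u_X[t]\gets T_X[t]\cdot v_j$
  \Else \Comment{$X$ has halves $L$ and $R$}
    \State $(a,b)\gets T_X[t]$
    \State $u_X[t]\gets u_L[a]+u_R[b]$
  \EndIf
\EndFor
\State \Return $\bigl(u_{[n]}[\nu_{[n]}(i)]\bigr)_{i\in[n]}$
\end{algorithmic}
\caption{Multiplication with one operation per pattern.}\label{fig:alg}
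\end{figure}

\section{Bounded twin-width and patterns}\label{sec:pat}

Following~\cite{BFLP}, we examine a single step of the merge sequence.

\lempat*

\begin{proof}
We use induction on $|X|$. One column has at most $2\le d2^d$ patterns, so let $|X|\ge2$. In a $d$-wide merge sequence, consider the first step after which two distinct columns $x,y\in X$ lie in a common part $J$. This step merges columns, so it leaves the row parts unchanged.

Just before the step, the columns of $X$ lie in different parts. Hence, for any row part $I$, the columns of $X$ that are non-constant on $I$ pass through different non-constant cells of $I$, and there are at most $d$ of them. The rows of $I$ therefore have at most $2^d$ patterns on $X$.

Just after the step, every row $i$ with $M_{i,x}\ne M_{i,y}$ lies in a part $I$ for which $I\times J$ is non-constant. There are at most $d$ such parts. So at most $d2^d$ patterns on $X$ have different entries at $x$ and $y$.

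Every other pattern has equal entries at $x$ and $y$, and is thus determined by its restriction to $X\setminus\{y\}$. It follows that
\[
p(X)\le p(X\setminus\{y\})+d2^d\le d2^d\,|X|. \qedhere
\]
\end{proof}

\section{Corrupted matrices and bounded VC-density}\label{sec:more}

The algorithm of~\cite{KLO} tolerates adversarial changes to the input, and so does ours. It also applies when the number of patterns grows polynomially. In both cases only the estimate of $S(M)$ changes.

\begin{corollary}\label{cor:more}
Let $M\in\{0,1\}^{n\times n}$. After deterministic $\fO(n^2)$-time preprocessing, $Mv$ can be computed for every $v\in\R^n$ in time
\begin{enumerate}
\item[(a)] $\fO(K\log(2+n^2/K))$, where $K=d2^dn+r$, if $M$ differs in $r$ entries from a binary matrix of twin-width at most $d$, with $d\ge1$;
\item[(b)] $\fO_{c,\rho}(n^{2-1/\rho})$, if $p(X)\le c|X|^\rho$ for all non-empty column sets $X$, with constants $c>0$ and $\rho>1$.
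\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:alg} it suffices to bound $S(M)$. Number the levels $\ell=0,\dots,h$ from the root, where $h=\lceil\log n\rceil$. Level $\ell$ has at most $2^\ell$ blocks, each with at most $2^{h-\ell}$ columns and at most $n$ patterns.

(a) Changing an entry adds at most one pattern to each block containing its column, and does not affect the other blocks. By Lemma~\ref{lem:pat}, level $\ell$ thus contributes at most $\min\{2^\ell n,K\}$. The levels with $2^\ell n\le K$ contribute at most $2K$ together. The remaining levels satisfy $K/n<2^\ell<2n$, so there are $\fO(\log(2+n^2/K))$ of them.

(b) Put $k=2^{h-\ell}$. Level $\ell$ has at most $2n/k$ blocks, so it contributes at most $\min\{2cnk^{\rho-1},\,2n^2/k\}$. Use the first bound for $k\le n^{1/\rho}$ and the second for larger $k$. Both sums are geometric, and both are $\fO_{c,\rho}(n^{2-1/\rho})$.
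\end{proof}

For fixed $d$, part~(a) gives $o(n^2)$-time products whenever $r=o(n^2)$. By the Sauer--Shelah lemma, part~(b) covers matrices whose rows form a set system of VC-dimension $\rho\ge2$. The exponent in~(b) is known from~\cite{ABM,CMY,BDPST}.

\section{Conclusions}\label{sec:concl}

Almost linear-time products for binary matrices of bounded twin-width follow from counting the distinct rows on recursively halved sets of columns. Since the procedure never subtracts, it works unchanged over any semiring, with the entries of $M$ read as the zero and the one of that semiring.

The logarithmic factor in Theorem~\ref{thm:main} is inherent in this algorithm. The identity matrix has bounded twin-width and satisfies $p(X)\ge|X|$ for all $X$, so it has $S(M)=\Omega(n\log n)$. We leave open whether the $\fO_d(n)$ bound of~\cite{BDPST} has an equally short proof.

\begin{thebibliography}{99}
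\small

\bibitem{AASW} Abboud, A., Akmal, S., Safier, R., Wallheimer, N.: Lower bounds for structured OMv, APSP, and triangle detection. arXiv:2611.39095 (2026)

\bibitem{ABM} Anand, E., van den Brand, J., McCarty, R.: The structural complexity of matrix-vector multiplication. In: NeurIPS (2025)

\bibitem{ADKF} Arlazarov, V.L., Dinic, E.A., Kronrod, M.A., Farad\v{z}ev, I.A.: On economical construction of the transitive closure of a directed graph. Soviet Math. Dokl. 11 (1970)

\bibitem{BL} Bj\"orklund, A., Lingas, A.: Fast Boolean matrix multiplication for highly clustered data. In: WADS (2001)

\bibitem{BDPST} Bonnet, \'E., Duron, J., Pilipczuk, M., Soko{\l}owski, M., Toru\'nczyk, S.: Time-optimal APSP and matrix multiplication in classes of linear neighborhood complexity. arXiv:2608.25212 (2026)

\bibitem{BFLP} Bonnet, \'E., Foucaud, F., Lehtil\"a, T., Parreau, A.: Neighbourhood complexity of graphs of bounded twin-width. Eur. J. Comb. 115 (2024). arXiv:2301.04217

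\bibitem{BGKM} Bonnet, \'E., Geniet, C., Kim, E.J., Moon, S.: Fast shortest path in graphs with sparse signed tree models and applications. In: ICALP (2026). arXiv:2602.16605

\bibitem{TW2} Bonnet, \'E., Geniet, C., Kim, E.J., Thomass\'e, S., Watrigant, R.: Twin-width II: small classes. Combinatorial Theory 2(2) (2022)

\bibitem{BKRTW} Bonnet, \'E., Kim, E.J., Reinald, A., Thomass\'e, S., Watrigant, R.: Twin-width and polynomial kernels. Algorithmica 84, 3300--3337 (2022)

\bibitem{TW1} Bonnet, \'E., Kim, E.J., Thomass\'e, S., Watrigant, R.: Twin-width I: tractable FO model checking. J. ACM 69(1), 3:1--3:46 (2022)

\bibitem{CMY} Cardinal, J., McCarty, R., Yuditsky, Y.: Preprint on biclique decompositions (2026). Cited as described in~\cite{AASW,KLO}

\bibitem{DK} Dreier, J., Kuske, C.: Near-linear time computation of Welzl orders on graphs with linear neighborhood complexity. arXiv:2602.14625 (2026)

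\bibitem{FMG} Ferragina, P., Manzini, G., Gagie, T., K\"oppl, D., Navarro, G., Striani, M., Tosoni, F.: Improving matrix-vector multiplication via lossless grammar-compressed matrices. Proc. VLDB Endow. 15 (2022)

\bibitem{HKNS} Henzinger, M., Krinninger, S., Nanongkai, D., Saranurak, T.: Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In: STOC (2015)

\bibitem{KMR} Karp, R.M., Miller, R.E., Rosenberg, A.L.: Rapid identification of repeated patterns in strings, trees and arrays. In: STOC (1972)

\bibitem{KLO} Kozma, L., Lee, J., Opler, M.: Fast and simple multiplication of bounded twin-width matrices. arXiv:2602.20023 (2026)

\bibitem{LZ} Liberty, E., Zucker, S.W.: The Mailman algorithm: a note on matrix-vector multiplication. Inf. Process. Lett. 109 (2009)

\bibitem{Prz} Przybyszewski, W.: Distal combinatorial tools for graphs of bounded twin-width. arXiv:2202.04006 (2022)

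\bibitem{Welzl} Welzl, E.: Partition trees for triangle counting and other range searching problems. In: SoCG (1988)

\end{thebibliography}
\end{document}
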